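# The Sharp Variance Exponent for the Symmetric Coupling in Square Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Du analyzed gradient flow on $\frac12\|UV^\top-\Sigma\|_F^2$, for square factors and a full-rank $d\times d$ target, by coupling it with a symmetric flow. Their coupling covers an initial time interval and needs a Gaussian initialization whose variance is exponentially small in the condition number $\kappa$. We determine how far it can be extended. For every full-rank target, it holds in operator norm for all time at variance $\sigma_d d^{-3/2}/\mathrm{polylog}(\kappa d)$, where $\sigma_d$ is the smallest singular value of the target. The exponent $3/2$ is optimal. For the identity target and every variance with $d^{-3/2}\ll\text{variance}\ll 1/(d\ln d)$, the two products move at least $1/2-o(1)$ apart. For every target of bounded condition number, the coupling error at variance $\sigma_d d^{-\nu}$, $\nu>3/2$, is $d^{3/2-\nu+o(1)}$.

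## 1. Introduction

Let $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d>0$ and $\kappa=\sigma_1/\sigma_d$. We consider gradient flow for

$$\min_{U,V\in\mathbb R^{d\times d}} f(U,V)=\tfrac12\|\Sigma-UV^\top\|_F^2,$$

started from independent $N(0,2\varepsilon^2)$ entries. Every full-rank target reduces to this form by its singular value decomposition.

Put $A=(U+V)/2$ and $B=(U-V)/2$. Ye and Du [15] proposed to discard $B$ and compare $A$ with the symmetric flow

$$\dot{\bar A}=(\Sigma-\bar A\bar A^\top)\bar A,\qquad \bar A(0)=A(0),\tag{1}$$

whose product $\bar A\bar A^\top$ has a closed form. They justified the comparison on an initial interval at variance $\sigma_de^{-\Theta(\kappa\ln\kappa d)}$, and deduced a global convergence rate. Their later paper [16] proves convergence at variance $\tilde O(\sigma_d/(\kappa d^5))$ in the square case, by bounding singular values instead of following $\bar A$. Related small-initialization analyses include [6, 12].

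The accuracy of (1) matters beyond convergence proofs. The Riccati solutions of two-layer linear networks [3, 7] require $U^\top U-V^\top V$ to be a multiple of the identity, which fails for Gaussian initialization. Convergence to a balanced trajectory as the initialization vanishes appears in [4], and [14] gives a phase diagram for networks much wider than $d$. To our knowledge, the variance at which the symmetric description of the square problem stops being accurate was not known.

We show that it is governed by the second of the two parameters

$$\tau=\varepsilon^2d/\sigma_d,\qquad \gamma=\varepsilon^2d^{3/2}/\sigma_d .$$

Throughout, $\|\cdot\|$ is the operator norm.

**Theorem 1** *There is a universal constant $C$ with the following property. Let $p\in(0,1)$ and $\ell=p^{-1}\ln(e^2+\sigma_1/\varepsilon^2)$. If $\ell^C\gamma\le1$, then with probability at least $1-p$,*

$$\sup_{t\ge0}\|\Sigma^{-1/2}(A-\bar A)\|\le\ell^C\gamma,\qquad \sup_{t\ge0}\|\Sigma^{-1/2}B\|\le\ell^C\sqrt\tau .$$

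*On the same event, $f(t)\le f(0)e^{-2\sigma_d(t-t_1)}$ for $t\ge t_1:=\sigma_d^{-1}\ln\frac{100\sqrt{d\sigma_d}}{p\varepsilon}$.*

No spectral gap is assumed, and $\kappa$ enters only through logarithms. Our first lower bound shows that the error estimate has the right exponent for every well-conditioned target.

**Theorem 2** *Fix $\nu>3/2$, let $\varepsilon^2=\sigma_dd^{-\nu}$, and take any sequence of targets with bounded $\kappa$. As $d\to\infty$,*

$$\sup_{t\ge0}\|\Sigma^{-1/2}(A-\bar A)\|=d^{\,3/2-\nu+o_P(1)} .$$

Our second lower bound shows that the coupling fails past the threshold, even if one only observes the product or the norm of the residual.

**Theorem 3** *Let $\Sigma=I$ and $d\to\infty$, with $\gamma\to\infty$ and $\tau\ln d\to0$.*

*(i) For every $\eta>0$, $\ \mathbb P\big(\sup_t\|UV^\top-\bar A\bar A^\top\|\ge\frac12-\eta\big)\to1$.*

*(ii) $\lim_{\eta\downarrow0}\limsup_{d}\ \mathbb P\big(\sup_t\big|\,\|I-UV^\top\|-\|I-\bar A\bar A^\top\|\,\big|\le\eta\big)=0$.*

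In Theorem 3, the initial factors, the imbalance and $\sup_t\|B\|$ all tend to zero in norm. Thus a trajectory can stay nearly symmetric forever without following (1). The theorem limits the coupling; it does not say that gradient flow fails to converge.

## 2. Problem Setup

Rescaling time and the factors, we assume $\sigma_d=1$. The matrices $A_0=A(0)$ and $B_0=B(0)$ are independent, with independent $N(0,\varepsilon^2)$ entries. Let $N=A^\top A+B^\top B$ and $\Delta=A^\top B+B^\top A$. The imbalance $\Delta=\frac12(U^\top U-V^\top V)$ is conserved [2], and the flow is

$$\dot A=\Sigma A-AN+B\Delta,\qquad \dot B=-\Sigma B-BN+A\Delta .\tag{2}$$

The residual $R=\Sigma-UV^\top$ satisfies

$$\dot R=-UU^\top R-RVV^\top .\tag{3}$$

For $s\le t$, define $G(s,t)$ by $\partial_tG(s,t)=-G(s,t)N(t)$ and $G(s,s)=I$. Write $G(t)=G(0,t)$. Then $\|G(s,t)\|\le1$ and $\partial_sG(s,t)=N(s)G(s,t)$. For constant $D$, a solution of $\dot X=DX-XN+F$ obeys

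$$X(t)=e^{D(t-s)}X(s)G(s,t)+\int_s^te^{D(t-u)}F(u)G(u,t)\,du .\tag{4}$$

Define $\bar G$ in the same way from $\bar N=\bar A^\top\bar A$. Then $\bar A=e^{\Sigma t}A_0\bar G$.

### 2.1. Notations

The letters $c,C$ denote positive universal constants. We write $x\lesssim y$ for $x\le\ell^{O(1)}y$ with a universal exponent. The constant in Theorem 1 is chosen last, so any quantity that is $\lesssim\sqrt\gamma$ may be assumed smaller than a prescribed constant.

Set $t_2=t_1+2\ln(\kappa/\varepsilon)$. The quantities $1/p$, $\ln d$, $\ln\kappa$ and $t_2$ are all $\lesssim1$, and

$$\int_0^{t_2}\|\Sigma e^{-\Sigma u}\|\,du\le\int_0^{t_2}\min(\kappa,1/u)\,du\lesssim1 .\tag{5}$$

## 3. Main Difficulty and Technique Overview

A heuristic calculation explains the exponent. For $\Sigma=I$, the early decay $B\approx e^{-t}B_0$ effectively replaces $A_0$ by $A_0+\frac12B_0\Delta$. The end of training is governed by the smallest singular values of this matrix. Those of $A_0$ have order $\varepsilon/\sqrt d$.

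The correction has norm of order $\varepsilon^3d^{3/2}$, so Weyl's inequality would require $\varepsilon^2\ll d^{-2}$. Between two fixed unit vectors, however, the correction has order only $\varepsilon^3d$. The ratio of this to $\varepsilon/\sqrt d$ is $\gamma$.

For the upper bound, the difficulty is that fast directions saturate before $B$ has decayed in the slow ones. No single linear phase covers all directions. We embed both flows in dimension $2d$, where the error normal to the symmetric trajectory has an exact integral formula. We then prove that the error is $\lesssim\gamma/\sqrt{k(t)}$, where $k(t)$ measures how many directions remain unlearned. The factor $1/\sqrt{k(t)}$ is what closes the estimate.

For Theorem 3, a perturbation expansion around $\bar A$ is unavailable. Instead, we delete the smallest singular values of $A_0$ and cancel the effect by shifting $B_0$. The shift has Frobenius norm $O(\varepsilon/\gamma)$, so it barely changes the Gaussian law. The true flow therefore forgets these singular values, whereas the symmetric flow depends on them.

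## 4. Warm up: symmetric case

Suppose $A_0$ is invertible and $\|A_0\|\le\frac12$. Define

$$H=(I-A_0^\top\Sigma^{-1}A_0)^{1/2},\qquad\Lambda=\Sigma^{1/2}e^{-\Sigma t},\qquad L=(\Lambda^2+A_0H^{-2}A_0^\top)^{-1/2},$$

$$\bar Q=\begin{pmatrix}\Sigma^{-1/2}\bar A\\H\bar G\end{pmatrix},\qquad \bar Q_\perp=\begin{pmatrix}\Lambda\\-H^{-1}A_0^\top\end{pmatrix}L,\qquad\hat\Sigma=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}.$$

Then $\dot{\bar Q}=\hat\Sigma\bar Q-\bar Q\bar N$ with $\bar N=\bar Q^\top\hat\Sigma\bar Q$. This is the subspace form of Oja's flow [8], whose connection with linear networks is well known (see [7]).

**Lemma 4** *The matrix $[\bar Q,\bar Q_\perp]$ is orthogonal. In particular, $\|\Lambda L\|\le1$ and $\|H^{-1}A_0^\top L\|\le1$. Moreover,*

$$A_0\bar G=\Lambda\Sigma^{-1/2}\bar A,\qquad L\preceq\Lambda^{-1},\qquad L\preceq(A_0A_0^\top)^{-1/2}.$$

The next lemma lets us avoid polynomial factors of $\kappa$.

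**Lemma 5** *Suppose also that $\|A_0^{-1}\|\le10\sqrt d/(p\varepsilon)$, and let $\omega=\|\hat\Sigma\bar Q_\perp\|$. Then, for all $s\le t_2$,*

$$\int_0^{t_2}\omega\,dt\lesssim1,\qquad\int_s^{t_2}\|\bar G(s,t)\bar N(t)\|\,dt\lesssim1 .$$

## 5. Asymmetric case

We prove Theorem 1 in two stages.

- On $[0,t_2]$, the true flow follows the symmetric flow.
- After $t_2$, neither flow moves appreciably.

The proofs of Lemma 6 and Proposition 7 are in Appendix B.

### 5.1. Initialization

Let $\lambda_1(t)\ge\dots\ge\lambda_d(t)$ be the sorted diagonal entries of $\Lambda^2/\varepsilon^2$. Define

$$k(t)=\max\Big\{1,\ \max_{m}\min\big(m,\sqrt{m\lambda_m}\big)\Big\},\qquad\mu(t)=\frac{d}{k(t)\sqrt\tau}.$$

The function $k$ is continuous and nonincreasing, with values in $[1,d]$. The leading correction is described by

$$E(T)=\int_0^Te^{-2\Sigma t}\big(B_0\bar G(t)\Delta-\varepsilon^2\,\mathrm{tr}\,\bar G(t)\,A_0\big)dt,$$

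$$\Theta(T)=\Big(I+\varepsilon^2\int_0^T\mathrm{tr}\,\bar G(t)\,e^{-2\Sigma t}dt\Big)^{-1}.$$

The matrix $\Theta$ is diagonal and $\|\Theta-I\|\le\tau$. Finally, let $Y=H^{-2}A_0^\top L^{3/2}$.

**Lemma 6** *Under the hypothesis of Theorem 1, with probability at least $1-p$, the following hold throughout $[0,t_2]$.*

*(a) $\|A_0\|+\|B_0\|\lesssim\sqrt\tau$ and $\|A_0^{-1}\|\le10\sqrt d/(p\varepsilon)$.*

*(b) $\|L\|\lesssim\mu$, $\ \max_iL_{ii}\lesssim\tau^{-1/2}$, and $\|\bar G\|_F^2+\|e^{-2\Sigma t}\|_F^2\lesssim k$.*

*(c) $\sqrt\mu\,\|L^{1/2}\Theta E\bar G\|+\|L^{1/2}\Theta EY\|\lesssim\gamma/\sqrt k$.*

### 5.2. Stage 1

Define

$$Q=\begin{pmatrix}\Sigma^{-1/2}A\\HG\end{pmatrix},\qquad P=\bar Q^\top Q,\qquad Z=e^{-\Sigma t}A-A_0G .$$

Then $\bar Q_\perp^\top Q=LZ$, so $Q=\bar QP+\bar Q_\perp LZ$. The lower block of this identity, together with (4), gives

$$G=\bar GP-YL^{1/2}Z,\qquad Z(T)=\int_0^Te^{-\Sigma t}B(t)\Delta\,G(t,T)\,dt .\tag{6}$$

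We use (6) to bound the normal error $LZ$, and then bound the tangential error $P-I$.

**Proposition 7** *On the event of Lemma 6, $\|Q-\bar Q\|\lesssim\gamma/\sqrt k$ and $\|B\|\lesssim\sqrt\tau$ on $[0,t_2]$.*

### 5.3. Stage 2

For $t\ge t_1$ we have $\|\Lambda\|=e^{-t}$, so Lemma 4 gives $\|\bar G\|\le\|A_0^{-1}\|e^{-t}\le1/10$. The singular values of $\Sigma^{-1/2}\bar A$ therefore lie in $[0.99,1]$. By Proposition 7, those of $\Sigma^{-1/2}U$ and $\Sigma^{-1/2}V$ lie in $[0.9,1.1]$ on $[t_1,t_2]$.

While they stay in $[0.8,1.2]$, we have $UU^\top,VV^\top\succeq I/2$. By (3), both $\|R\|$ and $\|R\|_F$ then decay at exponential rate at least $1$. Since $\|R(t_1)\|\le3\kappa$, each factor moves by at most $4\kappa^{3/2}e^{-(t_2-t_1)}\le4\gamma$ after $t_2$. Hence the singular values never leave $[0.8,1.2]$.

The same bound on the movement applies to $\bar A$. This proves Theorem 1. ■

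## 6. Lower bounds

### 6.1. Below the threshold

In the setting of Theorem 2, the proof of Proposition 7 identifies $L\Theta E\bar G$ as the leading term of the normal error. Given $A_0$, this term is a quadratic polynomial in $B_0$. We bound its variance from below at the time when the last direction is being learned, and apply anti-concentration. The proof is in Appendix C.1.

### 6.2. Above the threshold

Let $\Sigma=I$. The first lemma identifies the combination of initial perturbations that the flow amplifies.

**Lemma 8** *Suppose $\|A_0\|,\|B_0\|\le4\sqrt\tau$ and $1\le T\le1/\tau$. Let $\alpha(t),\beta(t),\delta$ be the derivatives of $A(t),B(t),\Delta$ with respect to the initial point, in the direction $(\alpha_0,\beta_0)$. If $\|\alpha_0\|_F\le m$, $\|\beta_0\|_F\le m/\tau$ and $\|\delta\|_F\le m\sqrt\tau$, then*

$$\|\alpha(T)\|_F+\|\beta(T)\|_F\le e^T\Big(\|\alpha_0+\tfrac12\beta_0\Delta\|_F+Cm(\tau T+\sqrt\tau)\Big)+\frac{CmT}\tau .$$

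*Also, $\|A\|\le C$ and $\|B\|\le C\sqrt\tau$ at all times.*

Now assume the hypotheses of Theorem 3 and fix an integer $K\ge1$. Let $s_1\le\dots\le s_d$ be the singular values of $A_0$. Write

$$A_0=A^\circ+\Phi S\Psi^\top,\qquad S=\mathrm{diag}(s_1,\dots,s_K),$$

where $\Phi,\Psi\in\mathbb R^{d\times K}$ contain the corresponding singular vectors. Let $\Delta^\circ=A^{\circ\top}B_0+B_0^\top A^\circ$ and $h=\varepsilon/\sqrt d$. To cancel $\Phi S\Psi^\top$, we need to invert $\Delta^\circ$ approximately on $\Psi$.

**Lemma 9** *For each fixed $y\in(0,1]$ there is a matrix $\Xi$, depending only on $A_0$ and $A^{\circ\top}B_0$, such that $\|\Xi\|\le5/(\tau\sqrt y)$ and $\mathbb P(\|\Delta^\circ\Xi-\Psi\|\le5\sqrt y)\to1$.*

**Proposition 10** *Fix $\theta,\eta>0$ and let $T=\ln(\theta/h)$. Write $X(A',B')$ for the product $UV^\top$ at time $T$ when (2) starts from $(A',B')$. There is a random matrix $B^\circ$ such that the total variation distance between the laws of $(A_0,B^\circ)$ and $(A_0,B_0)$ tends to zero, and*

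$$\mathbb P\big(\|X(A_0,B_0)-X(A^\circ,B^\circ)\|>\eta\big)\le\eta+o(1).$$

The flow started from $A^\circ$ treats all directions in the range of $\Phi$ alike, while (1) learns them at different times. Appendix C.5 deduces Theorem 3 from this.

## 7. Conclusion

Up to logarithmic factors, $\sigma_dd^{-3/2}$ is the threshold for the symmetric coupling to hold uniformly over full-rank targets. The exponential dependence on $\kappa$ and the restriction to an initial interval can both be removed, but the exponent $3/2$ cannot be lowered.

We proved the error exponent below the threshold for all well-conditioned targets, and an error of constant size above it only for the identity. It remains to extend the latter to other spectra and to describe the critical window $\gamma\asymp1$.

## Appendix A. Proofs for Section 4

**Proof of Lemma 4.** The matrix $M=\bar Q^\top\bar Q-I$ starts at zero and satisfies $\dot M=-\bar NM-M\bar N$, so it vanishes. The definition of $L$ gives $\bar Q_\perp^\top\bar Q_\perp=I$. The identity $\bar A=e^{\Sigma t}A_0\bar G$ gives both the formula for $A_0\bar G$ and $\bar Q_\perp^\top\bar Q=0$. The two order inequalities follow from $H\preceq I$ and operator monotonicity of the square root. ■

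**Proof of Lemma 5.** We have $\omega=\|\Sigma\Lambda L\|\le\kappa$. Put $z=\ln(2+\kappa^{3/2}\|A_0^{-1}\|)\lesssim1$. Splitting the rows according to whether $\sigma_i\le z/t$ gives

$$\omega\le z/t+\kappa^{3/2}e^{-z}\|L\|\le z/t+1 .$$

These two bounds prove the first claim.

Next, $\dot{\bar Q}=\bar Q_\perp\bar Q_\perp^\top\hat\Sigma\bar Q$, so $\|\dot{\bar Q}\|\le\omega$. Since $\bar Q(t)=e^{\hat\Sigma(t-s)}\bar Q(s)\bar G(s,t)$,

$$\bar G(s,t)\bar N(t)=\bar Q(s)^\top e^{-\hat\Sigma(t-s)}\big(\hat\Sigma\bar Q(t)-\dot{\bar Q}(t)\big).$$

This has norm at most $\|\Sigma e^{-\Sigma(t-s)}\|+\omega(t)$. Now use (5). ■

## Appendix B. Proofs for Section 5

### B.1. Initialization

Write $[X,W]=\|X\|\|W\|_F+\|X\|_F\|W\|$. We use the following facts about a standard Gaussian matrix $\Gamma$.

- **(G1)** For fixed $X,W$, $\ \mathbb P(\|X\Gamma W\|>[X,W]+u\|X\|\|W\|)\le e^{-u^2/2}$ [5, Propositions 10.1 and 10.3].
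- **(G2)** If $\Gamma$ is $(d-m)\times d$ with $m\ge4$, then $\mathbb P(\|\Gamma^+\|>e^2\sqrt d/m)\le e^{-m}$ [5, Proposition 10.4].
- **(G3)** If $\Gamma$ is $d\times d$, then $\mathbb P(\|\Gamma^{-1}\|>u\sqrt d)\le2.35/u$ [9].
- **(G4)** If $\Gamma$ is $d\times d$ and $j\le d/2$, its $j$-th smallest singular value lies in $[cj/\sqrt d,Cj/\sqrt d]$ with probability at least $1-Ce^{-cj^2}$ [13].

Part (a) of Lemma 6 follows from (G1) and (G3). Each further exceptional event below can be given probability at most $p/10$.

#### B.1.1. Proof of Lemma 6(b)

For $m>k$, the definition of $k$ gives $\lambda_m\le k^2/m$. Thus $\sum_{m>k}\lambda_m\lesssim k^2$. Since $\varepsilon^2k\le\tau\le1$,

$$\|e^{-2\Sigma t}\|_F^2\le\sum_m\min(1,\varepsilon^2\lambda_m)\lesssim k .$$

Let $\Gamma=A_0/\varepsilon$ and $m_0=\lceil C\ln(2d/p)\rceil$. By (G3) for $j\le m_0$, and by (G4) and monotonicity for larger $j$, we have $\sum_j1/s_j(\Gamma)\lesssim\sqrt d$. The left singular vectors are Haar distributed, so all their squared coordinates are $\lesssim1/d$. Hence

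$$L_{ii}\le\big((A_0A_0^\top)^{-1/2}\big)_{ii}\lesssim\tau^{-1/2}.$$

Let $\mathcal I$ index the $m$ largest entries of $\Lambda(t)$, with ties broken by index, and let $\mathcal J$ be its complement. The logarithms of these entries are affine in $t$, so at most $d^3$ sets $\mathcal I$ occur. For all of them with $m_0\le m<d$, a union bound gives

$$\|\Gamma_{\mathcal J}^+\|\le\frac{C\sqrt d}m,\qquad\max_j\|\Gamma_{\mathcal J}^+e_j\|^2\le\frac Cm,\qquad\|\Gamma_{\mathcal I}\Gamma_{\mathcal J}^+\|\le C\sqrt{\frac dm}.\tag{7}$$

Here subscripts select rows. The first bound is (G2). The second uses $\|\Gamma_{\mathcal J}^+e_j\|^{-2}\sim\chi^2_{m+1}$. The third follows from the first two and (G1), conditionally on $\Gamma_{\mathcal J}$.

If $k\le m_0$, then $\|L\|\le\|A_0^{-1}\|\lesssim\mu$. Otherwise, choose $m\ge k$ with $m\lambda_m\ge k^2$. Every row vector $z$ satisfies $z_{\mathcal J}=(z\Gamma-z_{\mathcal I}\Gamma_{\mathcal I})\Gamma_{\mathcal J}^+$. Therefore

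$$\|z\|\le\frac{C\sqrt d}m\|z\Gamma\|+C\sqrt{\frac dm}\,\|z_{\mathcal I}\|\le\frac{C\sqrt d}{\varepsilon k}\big(\|zA_0\|+\|z\Lambda\|\big).$$

This also holds when $m=d$, and it proves $\|L\|\lesssim\mu$.

Finally, take $m=\max(\lceil k\rceil,m_0)$. If $m\ge d$, then $\|\bar G\|_F^2\le d\lesssim k$. Otherwise, let $\Pi$ be the projection onto $\ker\Gamma_{\mathcal J}$, which has rank $m$. We have $\bar G=\Pi\bar G+\Gamma_{\mathcal J}^+(\Gamma\bar G)_{\mathcal J}$. By Lemma 4, $\Gamma\bar G$ is $\Lambda/\varepsilon$ times a contraction. Hence (7) gives

$$\|\bar G\|_F^2\le m+\frac Cm\sum_{j>m}\lambda_j\lesssim k .\qquad■$$

#### B.1.2. Proof of Lemma 6(c)

We use the standard decoupling argument for Gaussian quadratic forms. For fixed $X,M,W$, let $q(\Gamma,\Gamma')$ be $X\Gamma M\Gamma'W$ or $X\Gamma M\Gamma'^\top W$, where $\Gamma,\Gamma'$ are independent and $d\times d$. For $r\ge2$,

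$$\|q(\Gamma,\Gamma)-\mathbb Eq(\Gamma,\Gamma)\|_{L^r}\le\|q(\Gamma,\Gamma)-q(\Gamma',\Gamma')\|_{L^r}\le2\|q(\Gamma,\Gamma')\|_{L^r}\le Cr\sqrt d\,\|M\|[X,W].$$

The first step is Jensen's inequality. The second rewrites the difference in terms of the independent matrices $(\Gamma\pm\Gamma')/\sqrt2$. The third applies (G1) to $\Gamma$ and then to $\Gamma'$, using $\|X\|_F\le\sqrt d\|X\|$.

Condition on $A_0$. The matrix $B_0\bar G\Delta=B_0\bar GA_0^\top B_0+B_0\bar GB_0^\top A_0$ has mean $\varepsilon^2A_0\bar G^\top+\varepsilon^2(\mathrm{tr}\,\bar G)A_0$. The second term is subtracted in $E$, and the first has norm at most $\varepsilon^2\|A_0\|$. Integrating in time gives

$$\|XE(T)W\|_{L^r}\lesssim r\,\tau^{3/2}d^{-1/2}[X,W].$$

Take $X=L^{1/2}\Theta$, and $W=\sqrt\mu\,\bar G$ or $W=Y$. By (b) and Lemma 4, each of these matrices has operator norm $\lesssim\sqrt\mu$ and Frobenius norm $\lesssim\sqrt{\mu k}$. The bound becomes $r\tau^{3/2}d^{-1/2}\mu\sqrt k=r\gamma/\sqrt k$.

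On the event (a), the spectrum of $L$ lies in $[e^{-O(\ell)},e^{O(\ell)}]$, and both sides of (c) are $e^{O(\ell)}$-Lipschitz in $T$. Markov's inequality with $r=\ell$, and a union bound over a grid of $e^{O(\ell)}$ times, prove (c). ■

### B.2. Stage 1

Fix $T\le t_2$ and assume that

$$\eta:=\sup_{t\le T}\sqrt{k(t)}\,\|Q(t)-\bar Q(t)\|\le\tfrac12 .\tag{8}$$

Then $\|Q\|\le\frac32$, $\|P-I\|\le\frac12$ and $\|G-\bar G\|\le2\eta/\sqrt k$ on $[0,T]$. We will show that $\eta\lesssim\gamma$.

#### B.2.1. Bound on difference

We have $\|\Delta\|\lesssim\tau$. Apply (4) to $e^{-\Sigma t}A$ and $e^{-\Sigma t}B$. Since $\|\Delta\|t_2\le1$, Grönwall's inequality gives $\|e^{-\Sigma t}A\|\lesssim\sqrt\tau$.

Write $B=e^{-\Sigma t}B_0G+B_1$, where $B_1(t)=\int_0^te^{-\Sigma(t-s)}A(s)\Delta G(s,t)\,ds$. The preceding bound, together with $\|\Sigma^{-1/2}A\|\le\frac32$ and (5), yields

$$\|e^{-\Sigma t}B_1\|\lesssim\tau^{3/2},\qquad\|B_1\|\lesssim\tau,\qquad\|B\|\lesssim\sqrt\tau .\tag{9}$$

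We claim that for every $\sigma\ge1$ and $t\le T$,

$$\|G(t,T)-G(T)\|\lesssim\tau e^{2\sigma t}+e^{-\sigma(T-t)} .\tag{10}$$

The difference equals $\int_0^tN(s)G(s,T)\,ds$. Let $\Pi$ project onto the coordinates with $\sigma_i>\sigma$. The part $A^\top(I-\Pi)A+B^\top B$ of $N(s)$ has norm $\lesssim\tau e^{2\sigma s}$. For the remaining part, (4) gives

$$A(s)G(s,T)=e^{-\Sigma(T-s)}A(T)-\int_s^Te^{-\Sigma(u-s)}B(u)\Delta G(u,T)\,du .$$

Consequently, by (5) and (9),

$$\|A(s)^\top\Pi A(s)G(s,T)\|\lesssim e^{-\sigma(T-t)}\|\Sigma e^{-\Sigma(t-s)}\|+\tau^{3/2}.$$

Integrating over $s\le t$ proves (10).

#### B.2.2. Bound on normal error

Quantities without a time argument are evaluated at $T$. By (6),

$$Z=EG+(\Theta^{-1}-I)A_0G+\rho_1+\rho_2+\rho_3,$$

where

$$\begin{aligned}
\rho_1&=\int_0^Te^{-\Sigma t}B_1(t)\Delta G(t,T)\,dt,\\
\rho_2&=\int_0^Te^{-2\Sigma t}B_0G(t)\Delta\,\big(G(t,T)-G(T)\big)\,dt,\\
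\rho_3&=\int_0^Te^{-2\Sigma t}B_0\big(G(t)-\bar G(t)\big)\Delta G(T)\,dt .
\end{aligned}$$

Substitute $A_0G=e^{-\Sigma T}A-Z$ and the first identity in (6). With $F=(I-\Theta)e^{-\Sigma T}A$, this gives

$$Z=\Theta E\bar GP-\Theta EYL^{1/2}Z+\Theta(\rho_1+\rho_2+\rho_3)+F .\tag{11}$$

We bound the last four terms in turn. By (9),

$$\sqrt\mu\,\|L^{1/2}\Theta\rho_1\|\lesssim\mu\tau^{5/2}=\gamma^2/k .\tag{12}$$

Taking $\sigma=\sigma_i$ in (10) gives $e^{-2\sigma_it}\|G(t,T)-G(T)\|\lesssim\tau+e^{-\sigma_iT}$ for every $i$. Also $\|L^{1/2}e^{-\Sigma T}\|\le1$, because $L\preceq\Lambda^{-1}$. Since $\Theta$ is diagonal,

$$\sqrt\mu\,\|L^{1/2}\Theta\rho_2\|\lesssim\sqrt\mu\,\tau^{3/2}(\tau\sqrt\mu+1)=\gamma^2/k+\gamma\tau^{1/4}/\sqrt k .\tag{13}$$

Lemma 6(b) gives $\|L^{1/2}e^{-2\Sigma t}\|_F\lesssim\tau^{-1/4}\sqrt{k(t)}$. The factor $\sqrt{k(t)}$ cancels against (8), so

$$\sqrt\mu\,\|L^{1/2}\Theta\rho_3\|\lesssim\sqrt\mu\,\tau^{5/4}\eta=\eta\gamma/\sqrt k .\tag{14}$$

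Finally, $\|F\|\lesssim\tau^{3/2}$. Writing $F=\Lambda(I-\Theta)\Sigma^{-1/2}A$ also gives $\|LF\|\lesssim\tau$. Hence

$$\sqrt\mu\,\|L^{1/2}F\|\le\big(\mu\|F\|\|LF\|\big)^{1/2}\lesssim\gamma/\sqrt k .$$

Multiply (11) by $\sqrt\mu L^{1/2}$. Lemma 6(c) bounds the first term on the right and lets us absorb the second into the left side. We obtain

$$\|LZ\|\lesssim\sqrt\mu\,\|L^{1/2}Z\|\lesssim\gamma/\sqrt k .\tag{15}$$

The same argument applies at every earlier time.

#### B.2.3. Bound on tangential error

By (2) and (9), $\dot Q$ differs from $\hat\Sigma Q-QQ^\top\hat\Sigma Q$ by a matrix of norm $\lesssim\tau$. Insert $Q=\bar QP+\bar Q_\perp LZ$ and $\dot{\bar Q}=\bar Q_\perp\bar Q_\perp^\top\hat\Sigma\bar Q$ into the derivative of $P$. This gives

$$\dot P=(I-PP^\top)\bar NP+g,\qquad\|g\|\lesssim\omega\|LZ\|+\tau .$$

By Lemma 5, (15), monotonicity of $k$, and $\tau=\gamma/\sqrt d$, we have $\int_0^T\|g\|\lesssim\gamma/\sqrt{k(T)}$.

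Set $M=I-(PP^\top)^{-1}$. Direct differentiation gives $\dot M=-M\bar N-\bar NM+\tilde g$, with $\|\tilde g\|\le C\|g\|$ and $M(0)=0$. Thus

$$M(t)=\int_0^t\bar G(s,t)^\top\tilde g(s)\bar G(s,t)\,ds .$$

By Lemma 5 and Fubini's theorem, $\int_0^T\|M\bar N\|\lesssim\int_0^T\|g\|$. Since $\dot P=-PP^\top M\bar NP+g$, we conclude that $\|P(T)-I\|\lesssim\gamma/\sqrt{k(T)}$.

Together with (15), this shows that (8) implies $\eta\lesssim\gamma$, and hence $\eta\le\frac14$. As $Q(0)=\bar Q(0)$, continuity extends (8) to $T=t_2$. This proves Proposition 7. ■

## Appendix C. Proofs for Section 6

### C.1. Proof of Theorem 2

Take $p=1/\ln d$, so that $\ell=O(\ln^2d)$. Theorem 1 gives the upper bound. All estimates below hold with probability $1-o(1)$.

Let $T\le t_1$ be the first time at which $\|H\bar G(T)\|=\frac12$. It depends only on $A_0$. Integrating the equation for $\bar G$ gives

$$\|\bar G(t)-I\|\le\min\big(2,\|A_0\|^2e^{2\kappa t}\big),\tag{16}$$

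so $T\to\infty$.

At time $T$, the squared singular values of $\Sigma^{-1/2}\bar A$ are at least $3/4$. Lemma 4 then gives $\Lambda^2\preceq\frac43A_0A_0^\top$. Hence $\|L\|\ge\|A_0^{-1}\|/3\gtrsim\sqrt d/\varepsilon$, by (G4). Let $u$ be a top right singular vector of $L\Theta$, and $v$ a top left singular vector of $\bar G(T)$. Both depend only on $A_0$, and

$$\|L\Theta E\bar G\|\gtrsim\frac{\sqrt d}\varepsilon\,|u^\top Ev| .$$

Condition on $A_0$. Put $b=B_0v$, $B'=B_0(I-vv^\top)$ and $u_t=e^{-2\Sigma t}u$. Then $b$ and $B'$ are independent. The part of $u^\top Ev$ that is odd in $b$ is

$$\int_0^T\Big(u_t^\top B'\bar G(t)A_0^\top b+(u_t^\top B'\bar G(t)v)(b^\top A_0v)+(u_t^\top b)(v^\top\bar G(t)B'^\top A_0v)\Big)dt .$$

It is orthogonal in $L^2$ to the even part. Its last two terms have total $L^2$ norm at most $\varepsilon^2\|A_0\|=o(\varepsilon^3d)$. If we replace $\bar G(t)$ by $I$, the first term has $L^2$ norm

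$$\varepsilon^2\,\Big\|\int_0^Tu_t\,dt\Big\|\;\|(I-vv^\top)A_0^\top\|_F\ge c\,\varepsilon^3d/\kappa .$$

The replacement costs at most $\varepsilon^2\|A_0\|_F\int_0^\infty e^{-2t}\|\bar G(t)-I\|\,dt$, which is $o(\varepsilon^3d)$ by (16).

A quadratic polynomial $q$ in Gaussian variables satisfies $\mathbb P(|q|\le x\|q\|_{L^2})\le C\sqrt x$ [1]. Taking $x=1/\ln d$ gives $|u^\top Ev|\gtrsim\varepsilon^3d$. Therefore $\|L\Theta E\bar G\|\gtrsim\gamma$.

Multiply (11) by $L$. Using Lemma 6(c), (12)–(15), $\eta\lesssim\gamma$ and $\|LF\|\lesssim\tau$, we get

$$\|LZ-L\Theta E\bar GP\|\lesssim\gamma^2+\gamma\tau^{1/4}+\tau .$$

The right side is smaller than $\gamma$ by a power of $d$. Hence $\|Q-\bar Q\|\ge\|LZ\|\gtrsim\gamma$ at time $T$. The lower block of $Q-\bar Q$ is controlled by

$$\|G(T)-\bar G(T)\|\le\int_0^T\|N-\bar N\|\,dt\lesssim\kappa\sup_t\|\Sigma^{-1/2}(A-\bar A)\|+\tau .$$

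Since $\kappa$ is bounded, the supremum is $\gtrsim\gamma=d^{3/2-\nu}$. ■

### C.2. Proof of Lemma 8

By (3), $\|UV^\top\|\le C$. Conservation of $\Delta$ gives $\|U\|^4\le\|UV^\top\|^2+2\|\Delta\|\|U\|^2$, and likewise for $V$. So both factors are bounded, and (4) gives $\|B\|\le C(\sqrt\tau e^{-t}+\tau)$ at all times. On $[0,T]$, Grönwall's inequality as in B.2.1 gives $\|A\|\le C\sqrt\tau e^t$. Thus, on $[0,T]$,

$$\|A\|\|B\|\le C\tau,\qquad\|N\|\le C\min(1,\tau e^{2t}).$$

Write $|\cdot|$ for the Frobenius norm, and define

$$\mathcal T\alpha=\alpha-\alpha N-A(\alpha^\top A+A^\top\alpha),\qquad D=\beta^\top B+B^\top\beta .$$

The variational equations are

$$\begin{aligned}
\dot\alpha&=\mathcal T\alpha-AD+\beta\Delta+B\delta,\\
\dot\beta&=-\beta-\beta N-BD-B(\alpha^\top A+A^\top\alpha)+\alpha\Delta+A\delta .
\end{aligned}$$

We have $\langle\alpha,\mathcal T\alpha\rangle\le|\alpha|^2$ for every matrix $\alpha$, and $\langle\beta,BD\rangle=\frac12|D|^2\ge0$. Therefore

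$$\tfrac{d}{dt}|\alpha|\le|\alpha|+C\tau|\beta|+C\tau m,\qquad\tfrac{d}{dt}|\beta|\le-|\beta|+C\tau|\alpha|+Cm\sqrt\tau .$$

Apply Grönwall's inequality first to $|\alpha|+C\tau|\beta|$ and then to $|\beta|$. This gives

$$|\alpha|\le Cme^t,\qquad|\beta|\le me^{-t}/\tau+Cm\sqrt\tau\,e^t .$$

To remove the term $AD$, define $W$ by $\dot W=-(W+W^\top)A^\top A-D$ and $W(0)=0$. The matrix $M=W+W^\top$ solves $\dot M=-MA^\top A-A^\top AM-2D$, so $|M|\le2\int_0^t|D|$. Since $|D|\le Cm(\tau^{-1/2}e^{-t}+\tau e^t)$, we obtain

$$|W|\le Cm\big(T\tau^{-1/2}+\tau e^t\big).$$

Now set $\rho=\alpha-AW+\frac12\beta\Delta$. Substitution gives

$$\dot\rho-\mathcal T\rho=B\delta+A(B^\top BW-WB^\top B)-B\Delta W+\tfrac12(\dot\beta+\beta)\Delta+\tfrac12\big(\beta\Delta-\mathcal T(\beta\Delta)\big).$$

The right side has norm at most

$$C\big(\tau m+\tau^{3/2}|W|+\tau\|N\||\beta|+\tau^2|\alpha|\big)\le C\tau m(T+e^t).$$

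Hence $|\rho(T)|\le e^T(|\rho(0)|+C\tau Tm)$. Combining this with the bounds on $W$ and $\beta$ proves the lemma. ■

### C.3. Proof of Lemma 9

Put $a=A^\circ/\sqrt\tau$, $b=B_0/\sqrt\tau$ and $\Pi=I-\Psi\Psi^\top$. Let $D=a^\top b\Pi+\Pi b^\top a$ and $w=a^\top b\Psi$. Then

$$\Delta^\circ/\tau=D+w\Psi^\top+\Psi w^\top,\qquad D\Psi=0,\qquad\Psi^\top w=0 .$$

Define $\Omega=w^\top(D^2+y^2)^{-1}w$. If $\Omega\succeq I/(25y)$, set $\xi=(D^2+y^2)^{-1}w\Omega^{-1}$ and $\Xi=\xi/\tau$. Otherwise set $\Xi=0$. In the first case,

$$\Delta^\circ\Xi=\Psi+D\xi,\qquad\xi^\top(D^2+y^2)\xi=\Omega^{-1}\preceq25yI,$$

which gives both required bounds. It remains to show that this case has probability tending to one.

Define

$$q(a,b)=d^{-1}\,\mathrm{tr}\Big[a\big((a^\top b+b^\top a)^2+y^2\big)^{-1}a^\top\Big].$$

Given $A_0$ and $b\Pi$, the entries of $b\Psi$ are independent $N(0,1/d)$ variables. By Chebyshev's inequality, $\Omega=q(a,b\Pi)I+o_P(1)$.

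On $\{\|a\|,\|b\|\le3\}$, the function $q$ is $O(d^{-1/2})$-Lipschitz in Frobenius norm, with a constant depending on $y$. Put $a_0=A_0/\sqrt\tau$. Then $q(a,b\Pi)=q(a_0,b)+o_P(1)$. Gaussian concentration and exchangeability of $a_0,b$ also give $q(a_0,b)=q(b,a_0)+o_P(1)$.

The smallest eigenvalue of $a_0^\top a_0+b^\top b$ converges to $(\sqrt2-1)^2>1/6$ [10]. Hence, with probability tending to one,

$$q(a_0,b)+q(b,a_0)\ge\frac1{6d}\,\mathrm{tr}\big((\Delta/\tau)^2+y^2\big)^{-1}.$$

The matrix $\Delta/\tau$ has the form $d^{-1}\Gamma^\top\mathrm{diag}(I,-I)\Gamma$, where $\Gamma$ is a $2d\times d$ standard Gaussian matrix. By the Marchenko–Pastur theorem in the form of [11], its Stieltjes transform at $z$ converges to the unique solution $m$ in the upper half-plane of

$$z=-\frac1m+\frac1{1+m}-\frac1{1-m}.$$

At $z=iy$ the solution is $m=ig$, where $y=(1-g^2)/(g(1+g^2))$. Since $y\le1$, we have $g\ge\frac12$. The normalized trace of $((\Delta/\tau)^2+y^2)^{-1}$ tends to $g/y$. Therefore $\Omega\succeq(1/(24y)-o_P(1))I$. ■

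### C.4. Proof of Proposition 10

By (G4), $\|S\|_F=O_P(h)$. Choose $M$ so that $\|S\|_F\le Mh$ with probability at least $1-\eta$. Take $\Xi$ from Lemma 9, with $y$ to be fixed below, and set

$$B^\circ=B_0+2\Phi S\Xi^\top .$$

Since $A^{\circ\top}\Phi=0$, the shift depends only on $A_0$ and $(I-\Phi\Phi^\top)B_0$. Given these, it translates the Gaussian matrix $\Phi^\top B_0$ by a fixed matrix. The total variation distance is therefore at most $\mathbb E\min(1,2\|S\Xi^\top\|_F/\varepsilon)$. This tends to zero because $h/(\tau\varepsilon)=1/\gamma$.

Join $(A_0,B_0)$ to $(A^\circ,B^\circ)$ by a segment. Its direction is $\alpha_0=-\Phi S\Psi^\top$, $\beta_0=2\Phi S\Xi^\top$. We work on the event that $\|S\|_F\le Mh$, that $\|A_0\|,\|B_0\|\le3\sqrt\tau$, and that the estimate of Lemma 9 holds. Implied constants may depend on $M,y,\theta$.

Since $\|\beta_0\|_F=O(\varepsilon/\gamma)$, the whole segment satisfies the norm hypothesis of Lemma 8. At the point with parameter $s\in[0,1]$, the imbalance is

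$$\Delta_s=\Delta^\circ+(1-s)\big(\Psi S\Phi^\top(B_0+s\beta_0)+(B_0+s\beta_0)^\top\Phi S\Psi^\top\big).$$

Thus $\|\Delta_s-\Delta^\circ\|_F+\|\partial_s\Delta_s\|_F=O(h\sqrt\tau)$, and Lemma 8 applies with $m=O(h)$. Moreover,

$$\|\alpha_0+\tfrac12\beta_0\Delta_s\|_F=\|\Phi S(\Delta_s\Xi-\Psi)^\top\|_F\le Mh\big(5\sqrt y+O(1/d)\big).$$

We have $e^Th=\theta$ and $T=O(\ln d)$. Hence $\tau T\to0$ and $hT/\tau=\varepsilon T/\gamma\to0$. Integrating Lemma 8 along the segment gives

$$\|X(A_0,B_0)-X(A^\circ,B^\circ)\|\le C\theta M\sqrt y+o(1).$$

Choose $y$ so that the first term is at most $\eta/2$. ■

### C.5. Proof of Theorem 3

Let $\phi_j$ be the left singular vector of $A_0$ associated with $s_j$. For $\Sigma=I$, it is an eigenvector of $\bar A(T)\bar A(T)^\top$ with eigenvalue

$$\frac{e^{2T}s_j^2}{1+(e^{2T}-1)s_j^2}.\tag{17}$$

**(i)** Fix a small $\eta>0$. By (G4), we can choose first $\theta$ small and then $K\ge\eta^{-3}$ large so that, with probability at least $1-2\eta$,

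$$(\theta s_1/h)^2\le\eta,\qquad(\theta s_K/h)^2\ge1/\eta .$$

Let $T=\ln(\theta/h)$ and $\mathcal D(X)=\phi_K^\top X\phi_K-\phi_1^\top X\phi_1$. On this event, (17) gives $\mathcal D(\bar A(T)\bar A(T)^\top)\ge1-2\eta$.

Condition on $A_0$. Let $O$ be an independent Haar orthogonal map on the range of $\Phi$, extended by the identity on its complement. Then $OA^\circ=A^\circ$, and $OB_0$ has the law of $B_0$. Hence $X=X(A^\circ,B_0)$ has the same law as $OXO^\top$.

Given $X$, the variables $\phi_j^\top OXO^\top\phi_j$ for $j=1,K$ have the same mean and variance at most $C\|X\|^2/K$. Also $\|X\|\le C$ with probability $1-o(1)$. By Chebyshev's inequality,

$$\mathbb P\big(|\mathcal D(X(A^\circ,B_0))|>\eta\big)\le C\eta+o(1).$$

Proposition 10 transfers this first to $X(A^\circ,B^\circ)$ and then to the true product. It gives $|\mathcal D(X(A_0,B_0))|\le3\eta$ outside an event of probability $C\eta+o(1)$. Since $\mathcal D$ is linear and $|\mathcal D(X)|\le2\|X\|$,

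$$\mathbb P\Big(\|U(T)V(T)^\top-\bar A(T)\bar A(T)^\top\|\ge\tfrac12-\tfrac52\eta\Big)\ge1-C\eta-o(1).$$

As $\eta$ is arbitrary, (i) follows.

**(ii)** Take $K=1$ and $\theta=1$, and put $z=s_1/h=O_P(1)$. By (17),

$$\|I-\bar A(T)\bar A(T)^\top\|=(1+z^2)^{-1}+o_P(1).$$

Let $\zeta=\|I-X(A^\circ,B_0)\|$. By Proposition 10, the probability in (ii) is at most

$$\mathbb P\big(|(1+z^2)^{-1}-\zeta|\le3\eta\big)+\eta+o(1).\tag{18}$$

Condition on $A^\circ$ and $B_0$, which fixes $\zeta$. By the joint density of Gaussian singular values, $s_1$ has conditional density proportional to

$$e^{-s^2/(2\varepsilon^2)}\prod_{j\ge2}(1-s^2/s_j^2),\qquad0\le s\le s_2 .$$

Put $r^2=\varepsilon^{-2}+\sum_{j\ge2}s_j^{-2}$. The displayed function is at most $1$, and it is at least $3/4$ on $[0,1/(2r)]$. So the conditional density of $z$ is at most $3hr$, which is $O_P(1)$ by (G3) and (G4).

For each fixed $M$, the length of $\{z\in[0,M]:|(1+z^2)^{-1}-\zeta|\le3\eta\}$ tends to zero with $\eta$, uniformly in $\zeta$. Since $z$ and $hr$ are tight, (18) tends to zero as $d\to\infty$ and then $\eta\downarrow0$. ■
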